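# The Speed of Self-correcting Q-Learning with Fixed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-correcting Q-learning was designed to reduce the maximization bias, but it was also observed to outpace Q-learning when rewards are fixed. Zhu and Rigotti, who introduced it, asked for a formal account of this advantage. We give one for deterministic undiscounted tasks with costs in $[1,C]$ and zero initial values, where each action value is corrected by its own most recent change.

For greedy behavior, a constant step size $\alpha\le1/2$ and any correction parameter $\beta>1$, the worst-case episode length on tasks of fixed size and depth $D$ is $\Theta((\log C)^D)$, against $\Theta(C)$ for Q-learning. In the same setting the algorithm can be exponentially slower than Q-learning in the number of states, and it can settle on a route exponentially more costly than the best one. With the annealed exploration of the original experiments, the gap can be doubly exponential. For every $\beta>0$ and step sizes at least of order $1/j$, we construct a task with $n+1$ states on which, with high probability, only polynomially many of the first $2^{2^n}$ episodes are optimal. Q-learning learns this task in polynomially many episodes.

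## 1 Introduction

Q-learning (Watkins 1989) learns action values by backing up the best value available at the next state. When these values are noisy, the maximum is too large on average, which motivated Double Q-learning (van Hasselt 2010). Zhu and Rigotti (2021) proposed a different remedy, *Self-correcting Q-learning* (SCQ). It subtracts $\beta$ times the latest change from each action value, selects the best action of the corrected table, and backs up the uncorrected value of that action. They recommend $\beta$ between 2 and 4.

However, one of their findings is not explained by noise. On cliff-walking, where rewards and transitions are deterministic, SCQ learned faster than Q-learning. A formal understanding of this advantage is the first of the future directions they list.

We study this question in deterministic tasks, keeping one previous value for each state-action pair. Our starting point is that, under greedy behavior and for $\beta>1$, the correction backs up a value no better than that of the action the agent has avoided longest. This gives three results.

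First, for constant $\alpha\le1/2$ we determine the worst-case episode length of greedy SCQ. It is polylogarithmic in the largest cost, with exponent exactly equal to the depth of the task. SCQ can therefore be exponentially faster or exponentially slower than Q-learning.

Second, the speed is paid for with optimality. On a chain where quitting costs $C$, greedy SCQ abandons the optimal route once its length exceeds about $\alpha^{-1}\ln C$. We also show that a loss of optimality is unavoidable for any deterministic local rule with a comparable speed-up, if episodes may start anywhere.

Third, annealed exploration does not remove the problem. With the exploration and step-size schedules of the original experiments, SCQ can need doubly exponentially many episodes where Q-learning needs polynomially many.

**Related work.** The closest analysis is by Koenig and Simmons (1993), who proved that zero-initialized Q-learning reaches the goal of a deterministic unit-cost task in polynomially many steps. We use their potential argument for Q-learning. Count-based rules can take exponential time (Koenig and Simmons 1996; Koenig and Szymanski 1999), and our lock is the reset state space of that literature with one large cost added. Walks that keep trying every action of a state are studied by Cooper et al. (2011). Theorem 3 adapts the covering argument of Angluin (1980).

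Lan et al. (2020) observed that underestimation can harm exploration, and Ren et al. (2021) found suboptimal fixed points of Double Q-learning under approximation noise. Chains are the standard examples on which $\epsilon$-greedy exploration is exponentially slow (Osband et al. 2019; Dann et al. 2022). In our examples there is no reward noise, and Q-learning is fast with the same exploration. Wagenbach and Sabatelli (2022) measured underestimation by SCQ. We know of no published finite-time bound for it.

**Paper organization.** Section 2 defines the setting, and Section 3 describes the value that SCQ backs up. Sections 4, 5 and 6 treat episode length, optimality and exploration. Section 7 lists open questions. All proofs are in the appendices.

## 2 Fixed-reward tasks and Self-correcting Q-learning

A *task* has $S$ nonterminal states, at most $A$ actions per state, and a terminal state. Action $a$ at state $s$ leads to a fixed successor $s'$ and gives reward $-c(s,a)$, where $1\le c(s,a)\le C$. As in cliff-walking, there is no discounting. The *depth* is the least $D$ such that the terminal state can be reached from every state in at most $D$ steps. We assume it is finite. An episode is *optimal* if its total cost is the least possible.

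We work with $q=-Q$, so smaller is better, and call each $q(s,a)$ an *entry*. Let $q^-(s,a)$ be the value of the entry before its most recent update. Both tables start at zero. The *score* of an action is
$$q^\beta(s,a)=q(s,a)-\beta\,[q(s,a)-q^-(s,a)]. \tag{1}$$
The *selected* action $\hat a$ at $s$ has the smallest score, with ties broken by a fixed order of the actions. Write
$$v(s)=q(s,\hat a),\qquad u(s)=\min_a q(s,a),$$
with $u=v=0$ at the terminal state. The $j$-th time the agent takes $a$ at $s$, it performs the update
$$q(s,a)\leftarrow(1-\alpha_j)\,q(s,a)+\alpha_j\,[c(s,a)+v(s')],\qquad \alpha_j\in(0,1]. \tag{2}$$
The bracket is the *target*. Q-learning is the case $\beta=0$. For a constant step size $\alpha$ we write $\rho=1-\alpha$.

As in Algorithm 1 of Zhu and Rigotti, the agent acts on the uncorrected table. A *greedy* step takes an action attaining $u(s)$, with ties broken arbitrarily. Sections 3 to 5 assume that all steps are greedy.

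**Remarks.** We call the above definition of $q^-$ the *per-entry convention*. The original notation $Q_{n-1}$ can also be read as the whole table one step earlier. Under this *one-step convention*, the correction vanishes except on the entry updated in the preceding step. All results use the per-entry convention, and the last part of Theorem 4 covers both.

## 3 The value that is backed up

**The selected action.** The score equals $\beta q^--(\beta-1)q$. Under greedy behavior, $q^-(s,a)$ records what $u(s)$ was when $a$ was last taken. A recently taken action therefore starts at a disadvantage, and for $\beta>1$ it can make up for this only by having a large entry.

**Lemma 1.** *Let $\beta>1$, let behavior be greedy, and let the step sizes be arbitrary.*

*(i) All entries and all values $v(s)$ are nondecreasing in time, and $q(s,a)\le c(s,a)+v(s')$.*

*(ii) If the selected action at $s$ was taken more recently than action $b$, then $v(s)\ge q(s,b)$.*

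*Proof.* See Appendix A. ∎

With two actions, $v(s)$ is thus at least the entry of the action that was *not* taken last. An agent that keeps choosing the better action backs up the value of the worse one.

**Waiting actions.** This pessimism makes any cycle the agent repeats look expensive after a few rounds. No action can then be avoided for long within an episode.

**Lemma 2.** *Let $\beta>1$, let behavior be greedy, and let $\alpha\le1/2$ be constant. Put*
$$t=\left\lceil\alpha^{-1}\ln(D2^DC+1)\right\rceil .$$
*Any stretch of one episode that contains $3SA^2t$ steps from a state $x$ uses every action of $x$.*

*Proof.* See Appendix A. ∎

## 4 Episode length

Lemma 2 bounds the number of visits to a state in terms of the number of visits to any of its successors. The following task shows that the resulting exponent is exact.

**The lock.** The states are $1,\dots,n$, and episodes start at 1. At state $k$, the action *reset* leads to state 1 and the action *forward* leads to $k+1$. Forward from $n$ leaves the lock, in one of two ways:

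- In the *plain lock*, it costs $C$ and ends the episode.
- In the *forked lock*, it leads to a state with two actions, of costs 1 and $C$, that both end the episode.

All other costs are 1.

**Theorem 1.** *Let $\beta>1$, let behavior be greedy, and let $\alpha\le1/2$ be constant.*

*(a) On every task, each episode of SCQ has at most $2S(3SA^2t)^D$ steps, with $t$ as in Lemma 2.*

*(b) If $C\ge(8/\alpha)^{6n}$, then on either lock one of the first five episodes of SCQ has at least*
$$\left\lfloor\frac{\ln C}{4\alpha n}\right\rfloor^{n}\ \ge\ 8^n$$
*steps.*

*(c) Each episode of Q-learning has at most $(2SA/\alpha+1)(D+1)C$ steps. On the forked lock it has at most $5n(n+2)/\alpha$ steps, for every $C$. On the plain lock with $n=1$, the second episode has at least $C$ steps.*

The plain lock has depth $n$. Fix $\alpha$ and upper limits $S$, $A\ge2$ and $D\le S$ on the numbers of states and actions and on the depth. As $C\to\infty$, the worst-case episode length is then
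$$\Theta\big((\log C)^D\big)\ \text{ for SCQ},\qquad \Theta(C)\ \text{ for Q-learning}.$$

**Remarks.** The bounds do not depend on $\beta>1$, so tuning it within that range cannot improve the order. On the forked lock, the exponential slowdown comes from a single action that is taken exactly once. For fixed $\alpha$, its cost needs only $O(n)$ bits.

## 5 The loss of optimality

**The loop and the chain.** In both tasks every state has the actions *continue*, of cost 1, and *quit*, of cost $C\ge2$, which ends the episode. The task $\mathrm{Loop}(C)$ has one state, and continuing returns to it. This is the plain lock with $n=1$. The task $\mathrm{Chain}(n,C)$ has states $1,\dots,n$. Continuing leads from $k$ to $k+1$, and from $n$ to the terminal state.

On the loop, continuing is always a mistake. Under the assumptions of Theorem 1, SCQ makes it only $O(\alpha^{-2}\log^2C)$ times over all episodes (Appendix B). Q-learning makes it at least $C-1$ times. On a chain with $n<C$, continuing is always right, and the readiness of SCQ to give up becomes an error.

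**Theorem 2.** *Let $\beta>1$, let behavior be greedy, and let $\alpha<1$ be constant. Consider $\mathrm{Chain}(n,C)$ with $n<C$ and episodes starting at state 1.*

*(a) If $C\rho^{n-1}<1$, only finitely many episodes of SCQ are optimal.*

*(b) If $C\rho^{n-1}>1/\alpha$, all but finitely many are optimal.*

*For Q-learning, all but finitely many episodes are optimal for every $n<C$.*

For example, with $\alpha=0.1$, SCQ ends up paying at least $10^6$ per episode on a chain whose optimal cost is 133.

**Other local rules.** One might hope for a different correction that is fast on the loop and correct on the chain. Call the list of actions taken at a state, together with their targets, the *record* of that state. A *local rule* computes the next action and the value $v$ of a nonterminal state from its record, by deterministic functions that are the same at all states. Greedy Q-learning and SCQ with fixed tie-breaking are local rules.

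**Theorem 3.** *Suppose a local rule continues only $T<C-1$ times over all episodes of $\mathrm{Loop}(C)$. Then there is a finite sequence of start states on $\mathrm{Chain}(T+1,C)$ with the following property. If all later episodes start at state 1, the rule quits immediately in every one of them, which is suboptimal.*

A local rule that eventually solves all chains, wherever episodes start, must therefore waste at least $C-1$ steps on the loop.

## 6 Annealed exploration

We now add the exploration used in the grid-world and cliff-walking experiments of Zhu and Rigotti. At its $j$-th visit to a state, the agent takes a uniformly random action with probability $1/\sqrt j$ and a greedy action otherwise. We assume that $\alpha_j\ge\omega/j$ for some $\omega\in(0,1]$. This includes constant step sizes and the schedules of those experiments, $1/j$ and $10.1/(100+j)$.

**Theorem 4.** *Under these assumptions, let $\beta>0$. There is a polynomial $p$, depending only on $\beta$ and $\omega$, with the following property. For every $n\ge1$ there is an acyclic task with $n+1$ states, at most $p(n)$ actions per state and costs $O(n)$, such that:*

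*(a) for every $E$, the expected number of suboptimal episodes among the first $E$ episodes of Q-learning is at most $p(n)+2(n+1)\sqrt E$;*

*(b) with probability at least $1-1/n$, at most $p(n)$ of the first $2^{2^n}$ episodes of SCQ are optimal.*

*If $\beta>1$ and $\alpha_j$ is $1/j$ or $10.1/(100+j)$, then (a) and (b) also hold under both conventions on a task with $n+2$ states, at most two actions per state and costs at most $p(n)$.*

The task is a chain whose last state looks bad to SCQ for polynomially many visits. During those visits, the preceding state is passed almost only by exploration. Passing it $N$ times then takes about $N^2$ visits, and this squaring repeats at every state back to the start.

**Remarks.** There is no conflict with asymptotic convergence, which presumes that every entry is updated infinitely often. The theorem concerns how long the algorithm takes to generate those updates.

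## 7 Conclusion and Discussion

With fixed rewards, the advantage of self-correction is real, but it depends on the task. Greedy SCQ with $\beta>1$ leaves useless cycles quickly because it backs up the values of actions it avoids. The same mechanism multiplies its work at each level of a deep task and makes it abandon long optimal routes. Under annealed exploration, no fixed $\beta>0$ keeps SCQ within a polynomial factor of Q-learning on all fixed-reward tasks.

We have not analyzed the cliff-walking arena itself. Lemma 1 suggests that SCQ gains there by treating cells beside the cliff as expensive, but we have not proved this.

Two further questions remain. (1) Can an episode of SCQ be exponentially long when all costs equal 1? (2) What replaces Theorem 1 under a constant exploration rate $\epsilon$? Such a run is greedy for its first $T$ steps with probability at least $1-\epsilon T$, and our greedy results say nothing beyond that.

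## Appendix A

**Proof of Lemma 1.** We use induction on the number of steps. Both claims hold initially. Consider a step that takes action $a$ at $s$. The entry is at most its target, so the update does not lower it and leaves it at most that target. Hence all entries, and all values $u(\cdot)$, have been nondecreasing up to and including this step.

Suppose that after the step the selected action $\hat a$ at $s$ was taken more recently than $b$. The number $q^-$ of an action equals the value of $u(s)$ just before it was last taken, or zero if it was never taken. So $q^-(s,\hat a)\ge q^-(s,b)$. Comparing scores gives
$$(\beta-1)\,[q(s,\hat a)-q(s,b)]\ \ge\ \beta\,[q^-(s,\hat a)-q^-(s,b)]\ \ge\ 0,$$
which is (ii).

Now let $b$ be the action selected before the step. If $b=a$, the old $v(s)$ equals the old $u(s)$, so $v(s)$ has not decreased. If $b\ne a$, only the score of $a$ has changed, so the new selected action is $b$ or $a$. In the first case $v(s)$ is unchanged, and in the second case (ii) gives $v(s)\ge q(s,b)$. No value $v$ has decreased, so the inequalities $q\le c+v$ persist. ∎

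**Proof of Lemma 2.** We first bound the entries. At any time, let $M$ be the largest entry and $m(s)$ the largest entry at $s$, with $m=0$ at the terminal state. An entry is updated only when it is smallest at its state. Monotonicity therefore gives
$$m(s)\le\rho\,u(s)+\alpha(C+M).$$
If some action leads from $s$ to $s'$, then $u(s)\le C+m(s')$, and so
$$M-m(s)\ge\rho\,[M-m(s')]-C.$$
Apply this along a path of at most $D$ steps from a state with $m(s)=M$ to the terminal state. We get $0\ge\rho^DM-DC$, so $M\le D2^DC$.

Now take a stretch of one episode in which some action of $x$ is not used. Call an action of $x$ *waiting* if it has not yet been used in the stretch. At most $A-1$ steps use a waiting action. Removing them leaves at most $A$ consecutive pieces, which we call *phases*.

Within a phase the waiting entries are fixed. Let $\theta$ be the smallest of them. Then $v(x)\ge\theta$ throughout the phase. This is clear if the selected action is waiting, and otherwise it follows from Lemma 1(ii).

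An *excursion* runs from one step taken from $x$ up to, but not including, the next such step in the same phase. Its first step is greedy and so uses an entry at most $\theta$. Mark the last step of the excursion that uses an entry at most $\theta$, and let it lead from $y$ to $y'$. We claim that its target is at least $\theta+1$, or else it lifts its entry above $\theta$.

If $y'=x$, the target is at least $1+v(x)\ge\theta+1$. Otherwise the following step belongs to the excursion and uses an entry above $\theta$. So $u(y')>\theta$ after the marked step. If $y'\ne y$, this already held before the step, and the target exceeds $\theta+1$. If $y'=y$, the updated entry now exceeds $\theta$. This proves the claim.

Entries never decrease. After $t$ updates with targets at least $\theta+1$, an entry $q$ satisfies $\theta+1-q\le(\theta+1)\rho^t<1$, so it exceeds $\theta$. Each entry is therefore marked at most $t$ times per phase. A phase has at most $SAt$ excursions, and hence at most $SAt+1$ steps from $x$. The whole stretch has at most $A(SAt+1)+A-1<3SA^2t$ such steps. ∎

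**Proof of Theorem 1(a).** Put $R=3SA^2t$. Let $N(x)$ count the steps from $x$ in a given episode, and set $N=1$ at the terminal state. Suppose an action leads from $x$ to $y$ and $N(y)$ is finite. This action is used $i\le N(y)$ times, and its uses split the episode into $i+1$ stretches. Lemma 2 gives $N(x)\le i+(i+1)(R-1)$, so
$$N(x)+1\le R\,(N(y)+1).$$
Induction along a shortest path to the terminal state gives $N(x)\le2R^D$. Summing over $x$ proves the claim. In particular, every episode ends. ∎

**Proof of Theorem 1(b).** Write $f_k$ and $b_k$ for the forward and reset entries at $k$. Set $f_0=b_1$ and $\Lambda=n2^n+1\le4^n$.

*Step 1: earlier entries cannot run far ahead.* Fix $1\le k\le n$, and let $M_k$ be the largest entry at states $1,\dots,k$. For $j\le k$ put $m_j=\max(f_j,b_j)$, and put $m_{k+1}=f_k$.

Reset is taken at $j$ only when $b_j\le f_j$, and its target is at most $1+M_k$. By monotonicity, $m_j\le\rho f_j+\alpha(1+M_k)$. Since also $f_j\le1+m_{j+1}$,
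$$M_k-m_j\ge\rho\,(M_k-m_{j+1})-1.$$
Starting from an index with $m_j=M_k$, we obtain $0\ge\rho^n(M_k-f_k)-n$. Hence, at all times,
$$1+M_k\le f_k+\Lambda. \tag{3}$$
In particular, $f_{k-1}$ and its target are at most $f_k+\Lambda$.

Conversely, just before any update of $f_k$,
$$f_k\le f_{k-1}+\Lambda. \tag{4}$$
For $k=1$ this holds because the step is greedy. For $k\ge2$ we have $f_k\le b_k\le1+v(1)\le1+M_{k-1}$, and (3) applies at $k-1$.

*Step 2: one jump forces many jumps.* A *jump* of $f_k$ is an update of $f_k$ that is followed by a later one. Its *size* is the increase it causes, and its *span* is the time between the two updates. Put
$$r=\left\lfloor\frac{\ln C}{4\alpha n}\right\rfloor,\qquad \kappa=\frac{\alpha\rho^r}{2}.$$
The assumption on $C$ gives $r\ge8$. Consider a jump of $f_k$ from $w$ to $w+J$, where $\rho^{r+1}J>2\Lambda$. During its span, let
$$d=w+J+\Lambda-f_{k-1}.$$
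By (3), $d\ge J$ at the start of the span, and each update of $f_{k-1}$ replaces $d$ by at least $\rho d$. By (4), $d\le2\Lambda$ at the end. So the span contains at least $r+2$ updates of $f_{k-1}$.

Suppose $k\ge2$. The first of these updates brings the agent to $k$, where it resets, because the span has not ended. For the rest of the span, Lemma 1(ii) gives $v(k)\ge f_k=w+J$. Before each of the updates numbered $2,\dots,r+1$ we have $d\ge\rho^rJ>2\Lambda$. Each of them therefore raises $f_{k-1}$ by at least
$$\alpha(d-\Lambda)\ge\alpha d/2\ge\kappa J.$$
These are $r$ jumps of $f_{k-1}$, with disjoint spans inside the original span.

*Step 3: the first jump.* The entry $f_n$ is updated once per episode. On the plain lock its first jump has size $\alpha C$.

On the forked lock, both final actions are tried in the first two episodes, since an untried action has entry zero. The costly one then has entry $\alpha C>1$, so the third episode takes the cheap one. By Lemma 1(ii), the fourth update of $f_n$ has target at least $\alpha C$, and it leaves $f_n\ge\alpha^2C$. On either lock, one of the first four jumps of $f_n$ thus has size at least $J_0=\alpha^2C/4$.

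Since $\rho\ge\exp(-2\alpha)$, we have $\rho^{rn}\ge C^{-1/2}$. Also $\sqrt C\ge(8/\alpha)^{n+2}$. Therefore
$$\kappa^nJ_0\ge(\alpha/2)^n\alpha^2\sqrt C/4\ge16\cdot4^n>2\Lambda.$$
As $\rho^{r+1}\ge\kappa$, Step 2 applies to every jump of $f_k$ of size at least $\kappa^{n-k}J_0$, for $k=n,\dots,1$. We obtain $r^{n-1}$ jumps of $f_1$ with disjoint spans, each containing more than $r$ updates of $f_0$. All of them occur between two consecutive exits from the lock, and hence in one of episodes 2 to 5. ∎

**Proof of Theorem 1(c).** For Q-learning, $v=u$. By induction, the entries are nondecreasing and never exceed the optimal action costs, which are at most $(D+1)C$.

Suppose step $i$ goes from $s_i$ to $s_{i+1}$ at cost $c_i\ge1$ and raises its entry by $\Delta_i$. Writing $u_i$ for $u$ before that step, we have
$$c_i=\Delta_i/\alpha+u_i(s_i)-u_i(s_{i+1}),\qquad u_{i+1}(s_{i+1})\le u_i(s_{i+1})+\Delta_i.$$
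Summing, any initial part of an episode has at most $u_0(s_0)+(2/\alpha)\sum_i\Delta_i$ steps. This gives the general bound.

On the forked lock, the $2n$ entries inside the lock are at most $n+2$, and $u(1)\le n+1$. Including its last step, an episode has at most $4n(n+2)/\alpha+n+2\le5n(n+2)/\alpha$ steps.

On the plain lock with $n=1$, each reset raises $b_1$ by exactly $\alpha$. The first episode contains at most one reset and sets $f_1=\alpha C$. The second cannot end before $b_1\ge\alpha C$, so it contains at least $C-1$ resets and one final step. ∎

## Appendix B

**The total waste on the loop.** By Theorem 1(a), each episode of SCQ has $O(\alpha^{-1}\log C)$ steps. After $\lceil\alpha^{-1}\ln(2C)\rceil$ episodes, the quit entry is at least $C-1/2$. After one more episode, so is the continue entry. Each further use of continue raises its entry by at least $\alpha$, and it is never used once that entry exceeds $C$. The total is $O(\alpha^{-2}\log^2C)$.

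**Proof of Theorem 2.** Write $f_k$ and $b_k$ for the continue and quit entries. After $j$ quits at state $k$, we have $b_k=C(1-\rho^j)$. So if $f_k$ stays below a constant smaller than $C$, the agent quits at $k$ only finitely often. For Q-learning, $f_k\le n<C$, which proves the last claim.

(a) Suppose infinitely many episodes are optimal. The entries and values are monotone and bounded, and we denote their limits by bars. Put $\bar b_{n+1}=\bar v(n+1)=0$.

Continue is taken infinitely often at each $k$, so $\bar b_k\ge\bar f_k=1+\bar v(k+1)$. After each such step, Lemma 1(ii) gives $v(k)\ge b_k$, so $\bar v(k)\ge\bar b_k$. Hence
$$\bar b_k\ge1+\bar b_{k+1}\qquad(1\le k\le n).$$
Each $C-\bar b_k$ has the form $C\rho^j$ with $j\in\{0,1,\dots,\infty\}$. The exponent must therefore grow by at least one as we pass from $k+1$ to $k$. This gives $C-\bar b_2\le C\rho^{n-1}$. But $C\ge\bar b_1\ge1+\bar b_2$, so $C\rho^{n-1}\ge1$.

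(b) At any time put $m_k=\max(f_k,b_k)$ and $m_{n+1}=0$. We have $f_k\le1+m_{k+1}$ and $b_k\le\rho f_k+\alpha C$. Whenever $C-m_{k+1}\ge1$, it follows that
$$C-m_k\ge\rho\,(C-m_{k+1}-1).$$
Backward induction gives, for $2\le k\le n+1$,
$$C-m_k\ \ge\ C\rho^{n+1-k}-\rho/\alpha\ \ge\ 1+\delta,\qquad \delta=C\rho^{n-1}-1/\alpha>0.$$
So every $f_k$ stays at most $C-\delta$, and there are finitely many quits. ∎

**Proof of Theorem 3.** Let $n=T+1<C$. We follow the run on the loop step by step and maintain an invariant: after the loop has continued $i$ times, the chain states $1,\dots,n-i$ all have the same record as the loop state. Initially all records are empty.

If the next step on the loop is a quit, start one episode at each of these states. Each of them quits, with target $C$, and the invariant holds.

If the next step is a continue, then $i<T$. Start one episode at state 1. It continues through states $1,\dots,n-i$. Each of the first $n-i-1$ reads its target from a successor that still has the old record. This is the same target as on the loop, so the invariant holds for $i+1$.

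After the last continue on the loop, state 1 has the record of the loop state. From then on the loop only quits. The target of quitting is $C$ in both tasks, so state 1 keeps the same record and quits in every later episode. ∎

## Appendix C

**Proof of Theorem 4.** Set
$$H=\frac{4n}{\min(\beta,1)},\qquad \eta=\frac1{2(1+\beta)(H+1)},\qquad \lambda=\lceil2\eta^{-1/\omega}\rceil,\qquad L=10(32\lambda)^2.$$
Both $\lambda$ and $L$ are polynomially bounded in $n$. For every integer $m\ge1$,
$$\prod_{j=m+1}^{\lambda m}(1-\alpha_j)\le\left(\frac{m+1}{\lambda m+1}\right)^{\omega}\le\eta. \tag{5}$$

*The task.* The states are $n,n-1,\dots,0$, and episodes start at $n$. At each $k\ge1$, *continue* costs 1 and leads to $k-1$, while *quit* costs $H$ and ends the episode. State 0 has one action *finish*, of cost $G=H-2n$, and $5L$ *cliff* actions, of cost $H/\alpha_1$. All of these end the episode. The optimal route continues to state 0 and finishes, at total cost $H-n$.

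A quit entry is always at most $H$. By (5), it is at least $H-1/2$ after $\lambda$ updates. A cliff entry is at least $H$ once it has been tried.

*Part (a).* For Q-learning, continue entries never exceed $H-n$, and the finish entry never exceeds $G$. Greedy steps therefore take each quit at most $\lambda$ times and each cliff at most once. In $E$ episodes, the expected number of exploratory steps at each state is at most $\sum_{j\le E}j^{-1/2}\le2\sqrt E$. The expected number of suboptimal episodes is thus at most $n\lambda+5L+2(n+1)\sqrt E$.

*A good event for part (b).* Define integers
$$m_0=10L,\qquad N_0=L^2,\qquad m_{k+1}=(4\lambda m_k)^2,\qquad N_{k+1}=(N_k/8)^2.$$
By induction, $N_k=(32\lambda)^2m_k$. Also $N_n=64(N_0/64)^{2^n}\ge2^{2^n}$.

Draw the exploration decisions and random actions in advance, independently for each state and visit number. Let $\mathcal G$ be the event that:

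- for each $0\le k\le n$, at most $4\sqrt{N_k}$ of the first $N_k$ visits to $k$ are exploratory;
- for each $1\le k\le n$, exploration chooses each action at least $\sqrt{m_k}/4$ times in the first $m_k$ visits to $k$.

These counts are sums of independent Bernoulli variables. Their means are at most $2\sqrt{N_k}$ and at least $\sqrt{m_k}/2$, respectively. By Chebyshev's inequality, the failure probabilities are at most $1/(2\sqrt{N_k})$ per state and $8/\sqrt{m_k}$ per action. Hence
$$\Pr(\mathcal G^c)\le\frac1{2L}+\sum_{k\ge1}\frac{17}{\sqrt{m_k}}\le\frac2L\le\frac1n.$$

On $\mathcal G$ we prove the following statement by induction on $k$.

$(P_k)$ Whenever state $k$ has had between $m_k$ and $N_k$ completed visits, $v(k)\ge H-1/2$.

*The last state.* In the range of $(P_0)$, at most $4L$ visits were exploratory and at least $6L$ were greedy. A greedy visit takes an untried action if there is one, and otherwise finishes. So all actions have been tried, and finish has been taken at least $L>\lambda$ times. By (5), the current and previous values of the finish entry lie in $[G-\eta G,G]$. Its score is at least $G-(1+\beta)\eta G>G-1$.

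Only exploration can repeat a cliff, so some cliff has been tried exactly once. Its score is $(1-\beta)H\le G-2n<G-1$. The selected action is therefore a cliff, and $v(0)\ge H$.

*The induction step.* Assume $(P_k)$, and let $f$ be the continue entry at $k+1$. Its $i$-th update reads $v(k)$ after $i-1$ visits to $k$. For $m_k<i\le N_k$, its target is thus at least $H+1/2$. By (5), whenever $f$ has had between $\lambda m_k$ and $N_k$ updates,
$$f\ge(1-\eta)(H+1/2)>H. \tag{6}$$
In that range, continue is taken only by exploration. The first $N_{k+1}$ visits to $k+1$ therefore contain at most
$$\lambda m_k+4\sqrt{N_{k+1}}=\lambda m_k+N_k/2<N_k \tag{7}$$
continues.

After $m_{k+1}$ visits, each action has been taken at least $\sqrt{m_{k+1}}/4=\lambda m_k$ times. Together with (7), this shows that (6) holds throughout the range of $(P_{k+1})$. The quit entry is at least $H-1/2$ in that range. Whichever action is selected, $(P_{k+1})$ follows.

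Applying (7) for $k=n-1,\dots,0$ shows that at most $N_0=L^2$ of the first $N_n$ episodes reach state 0. Only these can be optimal, which proves (b).

*Two actions and both conventions.* Let $\beta>1$, so that $H=4n$. Both of the stated schedules satisfy $0.1/j\le\alpha_j\le10.1/j$, and $\alpha_j\le1/2$ for $j\ge2$. Hence $\prod_{j=2}^{N}(1-\alpha_j)\ge N^{-21}$.

Give state 0 a single action, of cost 1, leading to a new state $z$. At $z$, *finish* costs 1 and ends the episode, while *back* leads to state 0 at cost
$$K=100H(2N_0)^{22}.$$
The optimal cost is $n+2\le H-n$. Once back has been tried, its entry is at least $\alpha_1K>1$, so it is never greedy again.

A suboptimal episode first deviates at its first visit to some state. In the $i$-th episode reaching that state, this visit is exploratory with probability at most $i^{-1/2}$. Part (a) follows as before.

For (b), count one visit to state 0 for each episode that reaches it. In $\mathcal G$, replace the condition at $k=0$ by the condition that at most $8L$ of the first $2N_0$ visits to $z$ are exploratory. The mean of this count is less than $3L$, so the condition fails with probability at most $1/(2L)$.

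On this event, back is tried within the first $8L+2\le m_0$ visits to $z$. It is taken at most $8L+1$ times in the first $2N_0$ visits. The first $N_0$ episodes reaching state 0 therefore update its entry at most $2N_0$ times.

Consider the step immediately after the first use of back. Under either convention, the score of back is at most $-(\beta-1)\alpha_1K$, and the score of finish is at least $-(\beta-1)$. So back is selected, and this step leaves the entry of state 0 at least
$$\frac{0.1}{2N_0}\,\alpha_1K\ \ge\ H(2N_0)^{21}.$$
Until its $2N_0$-th update, this entry keeps at least a fraction $(2N_0)^{-21}$ of that value. This proves $(P_0)$. The induction step bounded both entries at each state, so it holds under either convention. ∎
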